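# Approximation Schemes for Pricing under Probit and Normal Mixed Logit Models with Hard Price Ceilings and Soft Price Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pricing problems with product-specific price bounds, both for a fixed assortment and jointly with the assortment. Customers choose under the multinomial probit model with an arbitrary covariance matrix, or under the mixed logit model with any number of normal taste coefficients. Price sensitivities are not random. Assume that mean utilities at zero prices are nonnegative, that the price sensitivities are within a constant factor of each other, and that the upper bounds are not negligible relative to the valuations. For any $\rho>0$, we give a randomized method that obtains a fraction $1-\rho$ of the optimal expected revenue. It satisfies the upper bounds exactly and the lower bounds up to a factor of $1-\rho$. Its running time is a function of $\rho$ times a fixed polynomial. Without the three assumptions, we obtain a similar result with an additive error. The methods rest on a partition of the products into nests whose number depends only on the accuracy. The slack in the lower bounds is necessary. If they must hold exactly, then the probit problem with $n$ products is NP-hard to approximate within $n^{1-\epsilon}$, even under the three assumptions. The running times grow extremely fast in $1/\rho$. For the additive guarantee, a doubly exponential growth is unavoidable under the randomized exponential time hypothesis.

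## 1 Introduction

Good prices for a product line depend on where customers go when one price increases. In a random utility model, this behavior is governed by the correlations between the utilities of the products. The nested logit model allows one pattern of correlations and, in return, gives closed form choice probabilities. The probit and mixed logit models allow essentially any pattern and are standard tools in demand estimation; see Train (2009). Their choice probabilities are high dimensional integrals, and little is known about computing good prices under them.

Our starting point is the work of Rayfield et al. (2015) on the nested logit model with price bounds. They give approximation schemes for two variants, one with a fixed assortment and one where the assortment is also chosen. Their solutions have a simple form. In each nest, one number determines all prices after truncation to the bounds, and the offered products are those with the largest upper bounds. These are equation (10) and Theorem 6 in their 2013 manuscript. Notably, this family of solutions does not depend on the mean utilities of the products, which suggests that it may remain useful when the utilities are perturbed in a complicated way. We show that a close relative of this family is near optimal under arbitrary normal correlations, once the right nests are constructed.

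**Main Results and Contributions.** We call a solution $\rho$-feasible if each price is at most its upper bound and at least $1-\rho$ times its lower bound. We use $Z^*$ to denote the optimal expected revenue under the exact bounds. We have three main results, each covering both variants.

First, for every probit or normal mixed logit model with nonrandom price sensitivities, we find a $\rho$-feasible solution with expected revenue at least $(1-\rho)Z^*-\rho W$ (Theorem 5). Here, $W$ measures the size of the largest valuation. The method is randomized. Its running time is a function of $\rho$ times a polynomial in the number of products and the ratio of the price sensitivities. We make no assumption on the rank or structure of the covariance matrix.

Second, we remove the additive error under three assumptions (Theorem 7). They require nonnegative mean utilities at zero prices, a bounded ratio of price sensitivities, and a bounded expectation for the largest ratio of a valuation to its price upper bound. The lower bounds can be arbitrary. When they are zero, the solution is exactly feasible. In particular, we obtain a randomized efficient polynomial time approximation scheme for pricing to a unit-demand customer whose valuations are jointly normal, with nonnegative means and any covariance matrix. To our knowledge, no approximation scheme was known for this problem, even without price bounds.

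Third, we show that exact lower bounds change the complexity of the problem entirely. Under the same three assumptions, the probit problem becomes NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 8). The hard instances use exponentially large prices.

These results concern what can be done in polynomial time. The running time in Theorem 5 is triply exponential in a power of $1/\rho$, and the one in Theorem 7 is larger, so the methods are not practical. Under the randomized exponential time hypothesis, any method with the guarantee of Theorem 5 needs doubly exponential time (Theorem 9).

**Related Literature.** Li and Huh (2011) and Gallego and Wang (2014) study nested logit pricing without bounds. Pham and Mai (2026b) allow bounds and weighted price caps, with a complexity bound that is exponential in the number of nests. For finite mixtures of logit models, van de Geer and den Boer (2022) and Pham and Mai (2026a) give methods that are exponential in the number of customer segments.

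For a unit-demand customer with independent valuations, Chawla et al. (2007) give a constant factor approximation. Cai and Daskalakis (2011) give an approximation scheme under monotone hazard rates and show that a constant number of distinct prices is enough. Bowers et al. (2025) give an approximation scheme for general independent valuations. Chawla et al. (2015) obtain a constant factor when independent valuations share one common additive term. With unrestricted correlations, the problem is hard to approximate; see Briest and Krysta (2007). We keep the correlations unrestricted and use normality instead.

We borrow three ideas. Using a small discount to protect revenue against errors in utilities is attributed to Nisan; see Balcan et al. (2008). Our nests come from the clustering idea of De et al. (2024), who use Talagrand's majorizing measure theorem to approximate the supremum of a Gaussian process by the maximum of a few shifted normal variables. We use one computable partition for all assortments and prices at once, and then optimize inside its parts. Finally, our hardness proofs follow the reduction from independent set that Aouad et al. (2018) give for ranking-based choice models. The new step is to realize such a reduction with normal utilities.

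**Organization.** Section 2 formulates the problem. Section 3 expresses the expected revenue through customer surplus. Section 4 constructs the nests. Section 5 gives the method with an additive error, and Section 6 removes this error. Section 7 gives the hardness results, and Section 8 concludes. Two proofs are deferred to Appendix A.

## 2 Problem Formulation

The products are indexed by $N=\{1,\ldots,n\}$. At price $p_j$, the utility of product $j$ relative to the no purchase option is $X_j-\beta_jp_j$, where

$$X_j=\alpha_j+\xi_j,\qquad \xi_j=G_j+\tau\,(g_j-g_0).$$

The vector $(G_1,\ldots,G_n)$ is normal with mean zero and covariance matrix $\Sigma$. The variables $g_0,\ldots,g_n$ are standard Gumbel, independent of each other and of this vector. Setting $\tau=0$ gives the probit model. Setting $\tau>0$ gives the mixed logit model with normal coefficients on attributes other than price. We let $s_j=(\Sigma_{jj}+\tau^2)^{1/2}$ and assume that $s_j>0$. The price sensitivities are positive. We scale the utilities so that $\min_j\beta_j=1$ and let $\bar\beta=\max_j\beta_j$.

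Given an assortment $S\subset N$ and prices $\boldsymbol p$, a customer buys the offered product with the largest utility, provided that this utility is nonnegative. Ties are broken by a fixed order. We use $\Pi(S,\boldsymbol p)$ to denote her expected payment. The price bounds satisfy $0\le l_j\le u_j$, where $u_j=\infty$ is allowed. Prices are always finite. We are interested in

$$Z^*=\sup\{\Pi(S,\boldsymbol p): l_j\le p_j\le u_j\ \ \forall j\in N\}. \tag{1}$$

In the first variant, $S=N$. In the second variant, $S$ is also a decision. A solution is *$\rho$-feasible* if its assortment is allowed and $(1-\rho)\,l_j\le p_j\le u_j$ for all $j$. We take $\rho\in(0,1/2]$ throughout. Writing $x^+=\max\{x,0\}$, we measure the size of the valuations by

$$W=\mathbb E\max_{j\in N}\xi_j^++\max_{j\in N}\alpha_j^+ .$$

Our running times count operations on real numbers. Evaluating an elementary function, and integrating or sampling from an explicit one dimensional density, each count as one operation. The hardness results are in the usual bit model. We use $C$ for universal constants that can change from line to line, and $\bar\Phi$ for the standard normal tail function. The next lemma collects standard facts.

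**Lemma 1 (Concentration).** *Let $Y$ be the maximum of finitely many terms of the form $b+c\,\xi_j$, and let $s>0$ satisfy $|c|\,s_j\le s$ for each term.*

*(a) We have $\mathrm{Var}(Y)\le40s^2$.*

*(b) For any $t$ and any integer $k\ge0$, we have $\mathbb P\{Y\ge t-9ks\}\ge\min\{1/2,\ 2^k\,\mathbb P\{Y\ge t\}\}$.*

*(c) Each $\xi_j$ is symmetric and satisfies $s_j/4\le\mathbb E\,\xi_j^+\le s_j$. For $t\ge0$, we have $\mathbb P\{\xi_j\ge ts_j\}\ge\bar\Phi(\sqrt2\,t)/2\ge e^{-2t^2}/8$.*

*Proof.* Write $(G_1,\ldots,G_n)$ as a linear image of a standard normal vector $\boldsymbol z$. A log-concave law on the line satisfies the Poincaré inequality with a constant of at most 12 times its variance (Bobkov 1999), and this inequality extends to product measures (Ledoux 2001). Thus, every Lipschitz function $\phi$ of $(\boldsymbol z,\boldsymbol g)$ satisfies $\mathrm{Var}(\phi)\le20\,\mathbb E\|\nabla\phi\|^2$. Since $\|\nabla Y\|^2\le2s^2$, we get (a).

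For (b), let $\phi=\min\{1,(Y-t+9s)^+/(9s)\}$. Then

$$\mathbb P\{Y\ge t\}\,\mathbb P\{Y\le t-9s\}\le\mathrm{Var}(\phi)\le\tfrac{40}{81}\,\mathbb P\{t-9s<Y<t\}.$$

So either $\mathbb P\{Y>t-9s\}\ge1/2$ or $\mathbb P\{t-9s<Y<t\}\ge\mathbb P\{Y\ge t\}$. This gives the case $k=1$, and induction gives the rest.

For (c), note that $\xi_j$ is the sum of independent normal and logistic variables, both symmetric. One of them has a scale of at least $s_j/\sqrt2$, and the other is nonnegative with probability at least $1/2$. The standard logistic tail dominates $\bar\Phi$ on $[0,\infty)$, and $\bar\Phi(x)\ge e^{-x^2}/4$ there. These facts give the tail bound. Jensen's inequality gives $\mathbb E\,\xi_j^+\ge s_j/(2\sqrt\pi)$, and we have $\mathbb E\,\xi_j^+\le\mathrm{Var}(\xi_j)^{1/2}/2\le s_j$. □

## 3 Surplus Representation

A small error in the utilities can change which product a customer buys, but it hardly changes her surplus. We therefore express the expected revenue through the surplus. For $t\in\{0,\rho\}$, we let

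$$V_t(S,\boldsymbol p)=\mathbb E\Big[\max_{j\in S}\big\{X_j-(\beta_j-t)\,p_j\big\}\Big]^+,\qquad \Gamma(S,\boldsymbol p)=V_\rho(S,\boldsymbol p)-V_0(S,\boldsymbol p).$$

A maximum over the empty set is $-\infty$. Observe that $V_\rho(S,\boldsymbol p)$ is the expected surplus at the discounted prices $p_j^\rho=(1-\rho/\beta_j)\,p_j$. If $(S,\boldsymbol p)$ is feasible, then $(S,\boldsymbol p^\rho)$ is $\rho$-feasible.

**Proposition 2 (Surplus Representation).** *For any assortment and any nonnegative prices,*

$$\Pi(S,\boldsymbol p)\le\frac{\Gamma(S,\boldsymbol p)}{\rho}\le\frac{\Pi(S,\boldsymbol p^\rho)}{1-\rho}.$$

*Proof.* Fix the realization of the utilities, and view the no purchase option as a product with price zero. Suppose that the customer chooses $j$ under $\boldsymbol p$ and $k$ under $\boldsymbol p^\rho$. The discount increases her surplus by at least $\rho p_j$, since she can still choose $j$. It increases her surplus by at most $\rho p_k$, since she could have chosen $k$ before. As $p_k\le p_k^\rho/(1-\rho)$, taking expectations gives the result. □

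## 4 Nest Construction

In this section, we partition the products into a few nests. In each nest, the best available utility will be close to the random term of one product plus a constant, whatever the assortment and prices are.

We use three results on a finite centered normal family $\{G_j:j\in T\}$ with the distance $d(j,k)=(\mathbb E(G_j-G_k)^2)^{1/2}$; see Talagrand (2014) and Ledoux (2001). Let $w=\mathbb E\max_{j\in T}G_j$. The first two results hold with a universal constant $L$.

- *Sudakov's inequality.* If all pairwise distances exceed $\delta$, then $\log|T|\le(Lw/\delta)^2$.
- *The majorizing measure theorem.* There are successively finer partitions $\mathcal A_0,\mathcal A_1,\ldots$ of $T$ with $|\mathcal A_k|\le2^{2^k}$ such that $\sum_k2^{k/2}\,\mathrm{diam}\,\mathcal A_k(j)\le Lw$ for all $j\in T$. Here, $\mathcal A_k(j)$ is the cell containing $j$.
- *Gaussian concentration.* A $\sigma$-Lipschitz function of a standard normal vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2\sigma^2)}$.

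**Theorem 3 (Nest Construction).** *Assume that $W\le1$ and let $\eta\in(0,1)$. We can compute a partition $N_1,\ldots,N_m$ of $N$ with $m\le2^{2^{C/\eta}}$, and products $a_i\in N_i$, with the following property. For any nonempty sets $S_i\subset N_i$ and any $\boldsymbol v\in\mathbb R^n$, the variables*

$$M_i=\max_{j\in S_i}\{v_j+\xi_j-\xi_{a_i}\} \tag{2}$$

*satisfy $\mathbb E\max_i|M_i-\mathbb EM_i|\le\eta$. The running time is a triply exponential function of $1/\eta$ times a polynomial in $n$.*

*Proof.* Let $\theta=\eta/7$, $k_0=\lceil L/\theta\rceil$ and $\delta=\theta\,2^{-k_0/2}$. By Jensen's inequality, $\mathbb E\max_jG_j\le\mathbb E\max_j\xi_j\le1$. Greedily choose a maximal set $T\subset N$ whose pairwise distances exceed $\delta$. Sudakov's inequality gives $\log|T|\le(L/\delta)^2$.

Apply the majorizing measure theorem to $T$. For each $j\in T$, there is a first $k\in\{1,\ldots,k_0\}$ with $2^{k/2}\,\mathrm{diam}\,\mathcal A_k(j)\le\theta$, as otherwise the sum would exceed $L$. Select the cell $\mathcal A_k(j)$ and label it $k$. All points of this cell select the same cell, so the selected cells partition $T$. At most $2^{2^k}$ cells have label $k$, and each of them has diameter at most $\theta\,2^{-k/2}$. We find a labeled partition with these two properties by exhaustive search.

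Assign each product to the cell of a nearest point in $T$. This gives the nests, and we take $a_i$ to be any point of the corresponding cell. If nest $i$ has label $k$, then $d(j,a_i)\le2\theta\,2^{-k/2}$ for all $j\in N_i$. There are at most $m_0=2^{2^{k_0}+1}$ nests.

First consider $\tau=0$. For a nest with label $k$, the variable $M_i$ is a $2\theta\,2^{-k/2}$-Lipschitz function of $\boldsymbol z$, for every choice of $S_i$ and $\boldsymbol v$. Thus, for $t\ge4$,

$$\mathbb P\Big\{\max_i|M_i-\mathbb EM_i|\ge t\theta\Big\}\le\sum_{k\ge1}2^{2^k}\,2e^{-t^22^k/8}\le2\sum_{k\ge1}e^{-t^22^k/16}\le3e^{-t^2/8}.$$

Integrating over $t$ gives $\mathbb E\max_i|M_i-\mathbb EM_i|\le5\theta$.

Next consider $\tau>0$. Conditioning on $\boldsymbol z$ and using the fact that Gumbel variables are closed under maxima, we can write

$$M_i=\tau\log\sum_{j\in S_i}e^{(v_j+G_j-G_{a_i})/\tau}+\tau\,(\tilde g_i-g_{a_i}),$$

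where $\tilde g_i$ is standard Gumbel. The first term has the same Lipschitz constant as before, and the second term has mean zero. A standard Gumbel variable exceeds $t$ in absolute value with probability at most $2e^{-t}$. Hence, the largest absolute value among $2m_0$ such variables has mean at most $\kappa=1+\log(4m_0)$. It follows that $\mathbb E\max_i|M_i-\mathbb EM_i|\le5\theta+2\tau\kappa$, which is at most $\eta$ when $\tau\kappa\le\theta$.

Finally, suppose that $\tau\kappa>\theta$. Jensen's inequality gives $\tau\log n=\mathbb E\max_j\tau(g_j-g_0)\le1$, so $n\le e^{\kappa/\theta}$. In this case, we place each product in its own nest, which makes every $M_i$ constant. □

For the rest of this section and in Section 5.1, we assume that $W\le1$ and that $1/\eta$ is an integer. Given a solution $(S,\boldsymbol p)$, we define

$$A_i=\max_{j\in S\cap N_i}\{X_j-\beta_jp_j-\xi_{a_i}\},\qquad B_i=\max_{j\in S\cap N_i}\{X_j-(\beta_j-\rho)\,p_j-\xi_{a_i}\}.$$

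Letting $D=200/\eta$, we call

$$(x_i,y_i)=\big(\max\{\mathbb EA_i,-D\},\ \max\{\mathbb EB_i,-D\}\big)$$

the *summary* of the solution in nest $i$. It lies in $[-D,1]^2$ and depends only on the decisions in this nest.

The summaries nearly determine $\Gamma$. To see this, let $\Psi(\boldsymbol x)=\mathbb E[\max_i\{x_i+\xi_{a_i}\}]^+$, which is increasing and 1-Lipschitz in the maximum norm. We have $V_0=\mathbb E[\max_i\{A_i+\xi_{a_i}\}]^+$. By Theorem 3, replacing each $A_i$ with its mean changes this quantity by at most $\eta$. Raising the means that are below $-D$ to $-D$ changes it by at most

$$\mathbb E\big(\max_j\xi_j^+-D\big)^+\le\frac{\mathbb E(\max_j\xi_j^+)^2}{4D}\le\frac{641}{4D}\le\eta.$$

Here, we use Lemma 1(a), noting that $s_j\le4$ by Lemma 1(c). The same argument applies to $V_\rho$, so

$$\big|\Gamma(S,\boldsymbol p)-\big(\Psi(\boldsymbol y)-\Psi(\boldsymbol x)\big)\big|\le4\eta. \tag{3}$$

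## 5 Approximation Framework

By (3), we want $x_i$ to be small and $y_i$ to be large in each nest. We show that a short list of solutions nearly attains every possible tradeoff, and then we search over these lists.

### 5.1 Candidate Solutions

Let $\Delta=\eta/\lceil\bar\beta\rceil$. A *candidate* for nest $i$ picks a level $r\in\{0,\Delta,2\Delta,\ldots,D+1\}$ and charges

$$\hat p_j=\min\{\max\{r,l_j\},u_j\}. \tag{4}$$

In the first variant, it offers all products in $N_i$. In the second variant, we order the products in $N_i$ by decreasing upper bounds. The candidate also picks an integer $k\ge0$ and a cutoff $t$. Among the first $k$ products, it offers those with $\alpha_j-\beta_ju_j\le t$. There are at most $(n+1)^2$ such assortments.

**Lemma 4 (Candidates).** *In either variant, if a feasible solution has the summary $(x,y)$ in nest $i$, then some candidate has a summary $(\hat x,\hat y)$ with $\hat x\le x+3\eta$ and $\hat y\ge y-2\eta$.*

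*Proof.* We drop the nest index from $A_i$ and $B_i$, and let $S$ be the products that the solution offers in the nest. If $S$ is empty, then the empty candidate works, so assume otherwise. By Theorem 3, any variable $M$ of the form (2) satisfies $\mathbb E(M-\mathbb EM)^+=\mathbb E(\mathbb EM-M)^+\le\eta/2$. Thus, any two such variables satisfy

$$\mathbb E\max\{M,M'\}\le\max\{\mathbb EM,\mathbb EM'\}+\eta,\qquad \mathbb E(M-M')^+\le(\mathbb EM-\mathbb EM')^++\eta. \tag{5}$$

Call a product $j\in N_i$ *eligible* if $\alpha_j-\beta_ju_j\le x$. Every $j\in S$ is eligible, because $x\ge\mathbb EA\ge\alpha_j-\beta_jp_j$.

We construct a sequence of pairs $(r,T)$. Start with $r=0$ and with $T$ as the set of eligible products. At level $r$, remove the products with $u_j<r+\Delta$ from $T$ one at a time, from the end of the order. Then increase $r$ by $\Delta$. Stop when $r=D+1$. Throughout, the products in $T$ satisfy $u_j\ge r$, so their prices in (4) are $\max\{r,l_j\}$. The eligible products outside $T$ satisfy $u_j<r+\Delta$. Let $\hat A$ and $\hat B$ be the analogues of $A$ and $B$ when we offer $T$ at the prices in (4).

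We claim that some pair satisfies

$$\mathbb EA\le\mathbb E\hat A\le x+2\eta. \tag{6}$$

The last pair has $\mathbb E\hat A\le W-(D+1)\le x$, so there is a first pair that satisfies the second inequality. If it is the initial pair, then $\hat A\ge A$ and the claim holds. Otherwise, the mean at the preceding pair exceeds $x+2\eta$, and there are two cases.

- If the last step increased $r$, then the mean decreased by at most $\bar\beta\Delta\le\eta$.
- If the last step removed product $j$, then $\hat p_j\ge u_j-\Delta$, so the term of this product has mean at most $x+\eta$. Hence, the remaining set is nonempty, and (5) gives $x+2\eta<\max\{\mathbb E\hat A,x+\eta\}+\eta$.

In both cases, $\mathbb E\hat A>x+\eta\ge\mathbb EA$, which proves the claim.

Fix a pair that satisfies (6) and consider $j\in S$. If $p_j\ge r+\Delta$, then $j\in T$ and $\hat p_j\le p_j$, so the term of $j$ in $B$ is at most $\hat B$. If $p_j<r+\Delta$, then this term is at most $A+\rho r+\eta$. All prices in $T$ are at least $r$, so $\hat B\ge\hat A+\rho r$. Therefore,

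$$B\le\hat B+(A-\hat A)^++\eta.$$

By (5) and (6), we get $\mathbb E\hat B\ge\mathbb EB-2\eta$. This proves the result for the second variant.

In the first variant, $S=N_i$ and all products are eligible. We use the same level $r$ and offer all products, which can only increase $\hat B$. A product $j\notin T$ has $\hat p_j\ge u_j-\Delta\ge p_j-\Delta$, so its undiscounted term is at most $A+\eta$. Thus, $\hat A$ increases to at most $\max\{\hat A,A+\eta\}$. By (5) and (6), the mean of this variable is at most $x+3\eta$. □

### 5.2 Approximation Method

**Step 1.** By sampling, find a number $\bar W\in[W,3W]$. Divide all utilities and prices by $\bar W$, so that $1/3\le W\le1$. Set $\eta=1/\lceil63/\rho^2\rceil$.

**Step 2.** Construct the nests in Theorem 3.

**Step 3.** In each nest, estimate both coordinates of the summary of every candidate within $\eta$. Round the estimates down to multiples of $\eta$. Keep one candidate for each rounded pair that appears.

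**Step 4.** For every way of choosing one kept candidate from each nest, estimate $\Gamma$ within $\eta$. Let $(\hat S,\hat{\boldsymbol p})$ be the choice with the largest estimate. Return $(\hat S,\hat{\boldsymbol p}^\rho)$ in the original units.

**Theorem 5 (Additive Guarantee).** *For either variant, with probability at least $1-\rho$, the method returns a $\rho$-feasible solution with expected revenue at least $(1-\rho)Z^*-\rho W$. Its running time is a triply exponential function of $1/\rho^2$ times a polynomial in $n$ and $\bar\beta$.*

*Proof.* By Lemma 1, each quantity that we estimate is the mean of a variable with variance at most $CW^2$. For $\Gamma$, we use the fact that the change in surplus lies between zero and $\max_jX_j^+$. By Chebyshev's inequality, polynomially many samples in $1/\rho$ and in the number of estimates make all estimates accurate with probability at least $1-\rho$. Each nest has polynomially many candidates in $n$, $\bar\beta$ and $1/\eta$, and we keep at most $C/\eta^4$ of them. So Step 4 checks at most $(C/\eta^4)^m$ choices, which gives the running time.

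Assume that the estimates are accurate, and take any feasible $(S,\boldsymbol p)$. Two candidates with the same rounded pair have summaries within $3\eta$ of each other. By Lemma 4, each nest has a kept candidate with $\hat x_i\le x_i+6\eta$ and $\hat y_i\ge y_i-5\eta$. Using (3) twice, the value of $\Gamma$ for these candidates is at least $\Gamma(S,\boldsymbol p)-19\eta$. Step 4 loses at most $2\eta$ more. By Proposition 2,

$$\Pi(\hat S,\hat{\boldsymbol p}^\rho)\ge\frac{1-\rho}{\rho}\big(\Gamma(S,\boldsymbol p)-21\eta\big)\ge(1-\rho)\,\Pi(S,\boldsymbol p)-\frac\rho3.$$

The result follows since $W\ge1/3$. □

## 6 Multiplicative Guarantee

When the lower bounds are high, $Z^*$ can be far smaller than $W$, and the revenue may come from rare purchases at many price scales. In this section, we reduce such instances to those where $W$ is comparable to an attainable revenue. Let $H=\max_jX_j^+/u_j$. For a parameter $\Lambda\ge1$, we assume that the upper bounds are positive and

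$$\alpha_j\ge0\ \ \forall j\in N,\qquad \bar\beta\le\Lambda,\qquad \mathbb EH\le\Lambda. \tag{7}$$

The first condition says that a product offered alone for free is taken by at least half of the customers. The third condition holds, for example, when $u_j\ge W/\Lambda$ for all $j$. In particular, it holds when there are no upper bounds.

For a level $r>0$, let $r_j=\max\{r,l_j\}$ and

$$Y_r=\max_{j:\,u_j\ge r}\frac{X_j}{\beta_jr_j},\qquad q(r)=\mathbb P\{Y_r\ge1\},\qquad \tilde q(r)=\mathbb P\{Y_r\ge1-\rho/2\}.$$

Writing $\ell(q)=\log_2(2/q)$, we define

$$F(r)=\frac{\rho\,r\,\tilde q(r)}{120\,\Lambda\,\ell(\tilde q(r))}.$$

If no product has $u_j\ge r$, then both probabilities are zero, and we take $F(r)$ and $q(r)\,\ell(q(r))^2$ to be zero. The *flat solution* at level $r$ offers all products. It charges $(1-\rho)\,r_j$ if $u_j\ge r$ and charges $u_j$ otherwise. It is $\rho$-feasible in both variants. The next lemma shows that this small discount multiplies the probability of a rare purchase by a large factor.

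**Lemma 6 (Flat Solutions).** *Under (7), the flat solution at level $r$ has expected revenue at least $F(r)$. Furthermore,*

$$r\,q(r)\,\ell(q(r))^2\le C\Lambda\rho^{-7}F(r).$$

*Proof.* We drop the argument $r$ and assume that $q>0$. By Lemma 1(c), $s_j/u_j\le4\,\mathbb EX_j^+/u_j\le4\Lambda$. Since $\mathbb P\{H\ge3\Lambda\}\le1/3$, Lemma 1(b) gives $\mathbb P\{H\ge3\Lambda+36k\Lambda\}\le2^{-k}/3$. Taking $k=\lceil\log_2(1/\tilde q)\rceil$, we get $\mathbb P\{H\ge39\Lambda\,\ell(\tilde q)\}\le\tilde q/3$.

If $Y_r\ge1-\rho/2$, then some product has utility at least $\rho r/2$ under the flat solution. So the customer buys a product $j$ with $X_j\ge\rho r/2$. She pays at least $r/2$ if $u_j\ge r$, and she pays $u_j\ge\rho r/(2H)$ otherwise. Thus, with probability at least $2\tilde q/3$, she pays at least $\rho r/(78\Lambda\,\ell(\tilde q))$. This proves the first part.

For the second part, let $s$ be the largest value of $s_j/(\beta_jr_j)$ over the products with $u_j\ge r$, and let $k=\lfloor\rho/(18s)\rfloor$. Lemma 1(b) gives $\tilde q\ge\min\{1/2,2^kq\}$. Since $\alpha_j\ge0$, Lemma 1(c) gives $q\ge e^{-2/s^2}/8$. Therefore,

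$$\ell(q)\le4+3/s^2\le C(k+1)^2/\rho^2,$$

which implies $\ell(q)^3\le C\rho^{-6}2^k$. Also, $q\,\ell(q)^3\le C$. Together, these inequalities yield $q\,\ell(q)^3\le C\rho^{-6}\tilde q$. Dividing by $\ell(q)\ge\ell(\tilde q)$ and multiplying by $r$ gives the result. □

**Theorem 7 (Multiplicative Guarantee).** *Assume that (7) holds. For either variant, there is a randomized method that, with probability at least $1-\rho$, returns a $\rho$-feasible solution with expected revenue at least $(1-\rho)Z^*$. Its running time is a function of $\rho$ and $\Lambda$ times a fixed polynomial in the input length.*

*Proof.* In Appendix A.1, we find a level $r_0$ and a number $R>0$ such that

$$R\le F(r_0)\qquad\text{and}\qquad F(r)\le CR\quad\forall r>0. \tag{8}$$

This takes polynomial time and succeeds with probability at least $1-\rho$. By Lemma 6, the flat solution at level $r_0$ earns at least $R$. Also, $r\,q(r)\,\ell(q(r))^2\le KR$ for all $r$, where $K=C\Lambda\rho^{-7}\ge1$. Let $J=\lceil2K/\rho\rceil\ge4$ and $P=2^JKR$.

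First, we bound the revenue from high prices. We have $q(r)\le KR/r$. Using this bound inside $\ell$ gives

$$q(r)\le\frac{KR}{r\,\log_2^2(r/(KR))}\qquad\forall r\ge P.$$

Consider any solution in which every price of at least $P$ lies within its exact bounds. For $r\ge P$, a payment of at least $r$ implies $Y_r\ge1$. Hence, the expected revenue from payments of at least $P$ is at most

$$P\,q(P)+\int_P^\infty q(r)\,dr\le\frac{KR}{J^2}+\frac{KR}{J}\le\rho R. \tag{9}$$

Let $N'=\{j:l_j\le P\}$, and let $Z'$ be the optimal expected revenue of the same variant with only these products. Deleting the other products affects only the customers who were paying more than $P$. Thus, $Z'\ge Z^*-\rho R$.

Second, we bound the value of $W$ for the products in $N'$. Let $b=16\Lambda P$. If $Y_P<1$ and $H<16\Lambda$, then $X_j<b$ for all $j\in N'$. Since $q(P)\le2^{-J}\le1/16$, we get

$$\mathbb P\Big\{\max_{j\in N'}X_j\ge b\Big\}\le\frac18.$$

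For $j\in N'$, the symmetry of $\xi_j$ now implies $\alpha_j\le b$. Lemma 1(c) gives $\mathbb P\{\xi_j\ge s_j/3\}>1/8$, and $X_j\ge\xi_j$, so $s_j\le3b$. The variable $\max_{j\in N'}\xi_j^+$ has a median of at most $b$. By Lemma 1(a), its standard deviation is at most $19b$, so its mean is at most $20b$. Hence, the value of $W$ for $N'$ is at most $21b$.

Third, we apply Theorem 5 to $N'$ with the accuracy $\rho R/(21b)\le\rho$, which depends only on $\rho$ and $\Lambda$. We skip this step if $N'$ is empty. We obtain a $\rho$-feasible solution with expected revenue at least

$$(1-\rho)Z'-\rho R\ge(1-\rho)Z^*-2\rho R.$$

Its prices of at least $P$ lie within their bounds, so (9) applies to it. We add the products outside $N'$ at their lower bounds, and call the result the extended solution. A customer who switches to an added product pays more than $P$. Let $\Theta$ be the expected value of the smaller of $P$ and the payment under the extended solution. Then

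$$\Theta\ge(1-\rho)Z^*-3\rho R. \tag{10}$$

Finally, we estimate $\Theta$ within $\rho R$, with failure probability at most $\rho$. The number of samples depends only on $\rho$ and $P/R$.

- If the estimate is at least $R$, then we return the extended solution. In this case, $R\le2\Theta$, and (10) gives $(1+6\rho)\,\Theta\ge(1-\rho)Z^*$.
- Otherwise, we return the flat solution at level $r_0$. In this case, $\Theta\le(1+\rho)R$, and (10) gives $(1+4\rho)R\ge(1-\rho)Z^*$.

Thus, with probability at least $1-3\rho$, the returned solution earns at least $(1-7\rho)Z^*$. Running the method with $\rho/7$ in place of $\rho$ completes the proof. □

If the lower bounds are zero, then the returned solution is feasible. Suppose further that there are no upper bounds and the price sensitivities are equal. By (4), the solution then charges one price in each nest. Thus, when $\alpha_j\ge0$ for all $j$, a number of distinct prices that depends only on $\rho$ earns $(1-\rho)Z^*$, for any number of products and any covariance matrix.

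## 7 Hardness Results

We first show that Theorem 7 fails when the lower bounds must hold exactly. The instances below satisfy (7) with $\Lambda=1$.

**Theorem 8 (Exact Lower Bounds).** *For any $\epsilon>0$ and either variant, it is NP-hard to find a feasible solution with expected revenue at least $Z^*/n^{1-\epsilon}$. This holds even when $\tau=0$, the matrix $\Sigma$ is positive definite, and $\alpha_j\ge0$, $\beta_j=1$ and $u_j=\infty$ for all $j$.*

*Proof.* Take a graph on $\{1,\ldots,n\}$ with $n\ge8$. Let $\chi_{jk}=1$ if $j$ and $k$ are adjacent, $\chi_{jk}=-1$ if they are distinct and not adjacent, and $\chi_{jj}=0$. Set

$$\Sigma_{jk}=\min\{j,k\}+\frac{\chi_{jk}}{8n}.$$

The inverse of the matrix $(\min\{j,k\})$ is tridiagonal with absolute row sums of at most four. So the eigenvalues of this matrix are at least $1/4$. The perturbation has norm at most $1/8$, which shows that $\Sigma$ is positive definite.

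Let $a=64n^3$ and $q_k=\mathbb P\{G_k\ge ak\}=\bar\Phi(a\sqrt k)$. Choose an integer $l_k$ with $1\le l_kq_k\le2$, and set $\alpha_k=l_k-ak$. These numbers can be computed in polynomial time, and $\alpha_k\ge0$ since $l_k\ge e^{a^2k/2}$. At the price $l_k+y_k$, product $k$ has utility $G_k-ak-y_k$. For $y\ge0$, we have $\mathbb P\{G_k\ge ak+y\}\le e^{-ay}q_k$. Thus, product $k$ earns at most

$$2(1+y_k)\,e^{-ay_k}\le2. \tag{11}$$

Fix $k$ and condition on $e=G_k-ak\ge0$. For $j\ne k$, regressing $G_j$ on $G_k$ gives

$$G_j-aj=a(\Sigma_{jk}-j)+(\Sigma_{jk}/k)\,e+G_j'.$$

Here, $G_j'$ is centered, is independent of $G_k$ and has variance at most $n$. Also, $0\le\Sigma_{jk}/k\le2$. The first term equals $8n^2$ if $j$ is a *lower neighbor* of $k$, meaning that $j<k$ and the two are adjacent. It is at most $-8n^2$ for every other $j$.

Call the outcome typical if $e\le n^2$ and $|G_j'|\le n^2$ for all $j\ne k$. By Chebyshev's inequality, the conditional probability of an atypical outcome is at most $e^{-an^2}+1/n^2\le2/n^2$. In a typical outcome, $G_j-aj\ge7n^2$ for the lower neighbors of $k$, and $G_j-aj<0$ for all other $j\ne k$.

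Given an independent set, price its products at their lower bounds and let the other prices tend to infinity. In the limit, each product in the set is bought in all of its typical outcomes, so it earns at least $1/2$. Hence, $Z^*$ is at least half of the independence number.

Conversely, take any feasible solution. Call product $j$ active if it is offered with $y_j\le n^2$. The active products with no active lower neighbor form an independent set $I$. By (11), each product in $I$ earns at most two, and each inactive product earns at most $1/n^2$. Consider an active product $k\notin I$. In a typical outcome, one of its lower neighbors has utility at least $6n^2>e$, so $k$ is not bought. Thus, $k$ earns at most $(l_k+n^2)\,q_k\cdot2/n^2\le8/n^2$. The total expected revenue is at most $2|I|+1$.

Therefore, a solution within a factor of $n^{1-\epsilon}$ yields an independent set within a factor of $6n^{1-\epsilon}$, where we use a single vertex if $I$ is empty. Finding such a set is NP-hard (Zuckerman 2007). □

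Without upper bounds, $Z^*$ is at most the sum of the optimal revenues from selling each product alone. So the best single product is within a factor of $n$, and Theorem 8 is essentially tight. Setting $u_j=l_j$ in the same proof gives the same hardness for assortment optimization under the probit model.

The next theorem shows that a very large dependence on $\rho$ is unavoidable for the guarantee in Theorem 5. The randomized exponential time hypothesis states that no randomized algorithm solves 3-SAT in time that is subexponential in the number of variables. We give the proof in Appendix A.2.

**Theorem 9 (Dependence on Accuracy).** *Under the randomized exponential time hypothesis, there is a constant $c>0$ such that no method gives the guarantee of Theorem 5 for the second variant in time $2^{2^{\rho^{-c}}}$ times a polynomial in the input length. This holds even when $\tau=0$ and $\bar\beta=1$.*

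## 8 Conclusions

We showed that arbitrary normal correlations do not prevent near optimal pricing in polynomial time, provided that the lower bounds on prices have a small slack. The error is additive in general and multiplicative under (7). The covariance matrix determines a bounded number of nests, and one truncated price level in each nest is enough for the additive guarantee. Without the slack, the problem is essentially inapproximable.

Several questions remain. The hard instances in Theorem 8 use prices of very different sizes, and we do not know whether exact lower bounds allow an approximation scheme when all prices are within a constant factor of each other. We also do not know which conditions in (7) are needed. Finally, it would be useful to allow random price sensitivities and general log-concave taste distributions.

## A Appendix: Omitted Results

### A.1 Finding a Flat Solution

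We show how to find $r_0$ and $R$ that satisfy (8). Let

$$r^L=\min_j\min\{u_j,\ s_j/\Lambda\},\qquad r^U=\max_jl_j+12\sum_j(\alpha_j+s_j).$$

The function $\tilde q$ is decreasing and $q/\ell(q)$ is increasing in $q$. So $F(r')\le2F(r)$ whenever $r\le r'\le2r$.

Consider $r\le r^L$. If all lower bounds are at least $r^L$, then $\tilde q(r)=\tilde q(r^L)$. Otherwise, $\tilde q(r^L)\ge\mathbb P\{\xi_j\ge s_j\}\ge e^{-2}/8$ for some $j$. In both cases, $F(r)\le CF(r^L)$.

Consider $r\ge r^U$. Then $\mathbb EY_r^+\le1/12$, so $\tilde q(r)<1/2$. Lemma 1(b) applies to $Y_r$ with $s=1/12$. Since $1-\rho/2\ge9/12$, we get

$$\tilde q(2r)\le\mathbb P\{Y_r\ge2-\rho\}\le\tilde q(r)/2.$$

Thus, $F(2r)\le F(r)$. It follows that the maximum of $F$ over the levels $2^kr^L\in[r^L,2r^U]$ is within a constant factor of its supremum. The number of these levels is polynomial in the input length.

Each $\tilde q(r)$ is the probability of a union of at most $n$ events of the form $\{\xi_j\ge t_j\}$. We estimate it as in Karp et al. (1989). Pick one event in proportion to its probability and sample the utilities conditional on it. This can be done by drawing $G_j$, then $g_j-g_0$, and then the remaining variables from explicit one dimensional densities. Divide the sum of the probabilities of all events by the number of events that occur. The result is unbiased and always within a factor of $n$ of its mean.

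Hence, with probability at least $1-\rho$, polynomially many samples give estimates in $[\tilde q(r)/2,\tilde q(r)]$ at all of the levels. Substituting them into the definition of $F$ gives values in $[F(r)/4,F(r)]$. We let $R$ be the largest of these values and $r_0$ be its level.

### A.2 Proof of Theorem 9

There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate the independence number of a cubic graph with $\nu$ vertices within $\epsilon_0\nu$ (Alimonti and Kann 2000). Under the hypothesis, this task cannot be done in randomized time $2^{\nu^{o(1)}}$. We take a cubic graph $Q$ with a large number $\nu$ of vertices. For a large constant $C_1$, let

$$\lambda=\Big\lceil\sqrt{\log\nu/(C_1\log\log\nu)}\Big\rceil,\qquad \omega=\pi/(2\lambda).$$

Replace each edge of $Q$ with a path that has $2\lambda$ inner vertices. The resulting graph $Q'$ has $n=\nu+3\nu\lambda$ vertices, which are our products. An independent set of $Q$ extends to one of $Q'$ with $3\nu\lambda/2$ more vertices. Conversely, an independent set of $Q'$ has at most $\lambda$ inner vertices on each path, and at most $\lambda-1$ if it contains both ends. Dropping one end of each such path gives an independent set of $Q$ that is smaller by at most $3\nu\lambda/2$. Thus, it is enough to find an independent set of $Q'$ within $o(\nu)$ of the maximum.

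We now construct the instance. Take orthonormal vectors $\boldsymbol e_v$ and $\boldsymbol e_f$ for the vertices and edges of $Q$. Place the path of the edge $f=\{v,v'\}$ along two quarter circles. It goes from $\boldsymbol e_v$ to $\boldsymbol e_f$ in $\lambda$ equal steps, and from $\boldsymbol e_f$ to $\boldsymbol e_{v'}$ in $\lambda+1$ equal steps. Let $G_j$ be the inner product of the position of product $j$ with a standard normal vector.

The products at the points $\boldsymbol e_f$ have height $h_j=2$. Every other product has height zero or one, given by the parity of its number of steps from the point $\boldsymbol e_v$ on its quarter circle. Adjacent products have different heights. Define $a$ by $n\bar\Phi(a)=\lambda^{-2}$, and set

$$a_j=a\big(1+\tfrac34\omega^2h_j\big),\qquad \bar q=\bar\Phi\big(a(1+\tfrac32\omega^2)\big),\qquad l_j=u_j=\frac{\bar q}{\bar\Phi(a_j)}\le1,\qquad \alpha_j=l_j-a_j.$$

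At the price $l_j$, product $j$ has utility $G_j-a_j$ and earns $\bar q$ when offered alone. We have $a^2=(2+o(1))\log\nu$, and $a^2\omega^2$ is of order $C_1\log\log\nu$. Therefore, $n\bar q\ge(\log\nu)^{-O(1)}$ and $W=O(a)$.

Let $d_{jk}=1-\Sigma_{jk}$. Adjacent products have $d_{jk}\le\omega^2/2$. Nonadjacent products fall into three cases.

- If they are on a common quarter circle, then $d_{jk}\ge(2-o(1))\,\omega^2$.
- If they are interior to two quarter circles with a common end, then $d_{jk}\ge(1-o(1))\,\omega^2$ and their heights are at most one.
- Otherwise, $d_{jk}=1$.

In every case, $d_{jk}\ge0.9\,\omega^2$ and $a_k-a_j\le0.8\,a\,d_{jk}$.

Fix $k$ and condition on $e=G_k-a_k\ge0$. For $j\ne k$, we have

$$G_j-a_j=(a_k-a_j-a_kd_{jk})+\Sigma_{jk}\,e+G_j',$$

where $G_j'$ is centered, is independent of $G_k$ and has variance at most $2d_{jk}$. The first term is at most $-a\,d_{jk}/5$ if $j$ is not adjacent to $k$. It is at least $a\omega^2/5$ if $j$ is a neighbor with a smaller height. Call the outcome typical if all of the following hold.

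- We have $e\le a\omega^2/20$.
- We have $|G_j'|\le a\max\{d_{jk},\omega^2\}/20$ for each of the $O(\lambda)$ products $j\ne k$ with $\Sigma_{jk}>0$.
- We have $G_j<a$ for each product with $\Sigma_{jk}=0$.

The conditional probability of an atypical outcome is at most

$$e^{-a^2\omega^2/20}+O(\lambda)\,e^{-a^2\omega^2/1600}+\lambda^{-2},$$

which is $O(\lambda^{-2})$ for large $C_1$. In a typical outcome, $G_j-a_j<0$ for every $j\ne k$ that is not adjacent to $k$. Also, $G_j-a_j\ge e+a\omega^2/10$ for every neighbor with a smaller height. In particular, letting $\iota$ be the independence number of $Q'$, offering a maximum independent set shows that $Z^*\ge\bar q\,(\iota-O(n\lambda^{-2}))$.

Choose $\rho=(\log\nu)^{-C_2}$, where the constant $C_2$ is large enough that

$$a\rho\le\lambda^{-2},\qquad \rho<a\omega^2/10,\qquad \rho W\le n\bar q\lambda^{-2}.$$

A $\rho$-feasible solution increases each utility by at most $\rho$. We have $\mathbb P\{a_k-\rho\le G_k<a_k\}=O(\lambda^{-2})\,\bar\Phi(a_k)$, so each offered product earns at most $(1+O(\lambda^{-2}))\,\bar q$. If it has an offered neighbor with a smaller height, then it is not bought in its typical outcomes, and it earns $O(\lambda^{-2})\,\bar q$. The other offered products form an independent set $I$. Hence, the expected revenue is at most $\bar q\,(|I|+O(n\lambda^{-2}))$. If the solution has the guarantee of Theorem 5, then

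$$|I|\ge\iota-O(n\lambda^{-2})=\iota-o(\nu).$$

To obtain a rational instance, round the positions, mean utilities and prices to $\nu$ bits. Outside an event of probability $2^{-\Omega(\nu)}$, this changes each utility by $2^{-\Omega(\nu)}$, which the error terms above absorb. Finally, for $c=1/(2C_2)$, we have $2^{2^{\rho^{-c}}}=2^{2^{\sqrt{\log\nu}}}=2^{\nu^{o(1)}}$. A method with this running time would contradict the hypothesis. □
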